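\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Masked prediction tasks can replace labels: a computational view}
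\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of self-supervised learning mostly describes what an optimal predictor reveals about the data, and leaves aside whether that predictor can be found. For hidden Markov models (HMMs), \citet{liu22} showed that a masked prediction task on three tokens identifies the parameters. They asked what the number of tokens changes, and what can be said about more general models.

We show that additional tokens save computation, and that logarithmically many can replace labels. Consider a $k$-state HMM with \emph{arbitrary} emissions, whose hidden chain is persistent: for instance sticky, or reversible and well conditioned. Every statistical query algorithm that uses labeled examples of a hidden state can be simulated from masked prediction tasks on $O(\log k)$ unlabeled tokens, with quasi-polynomial overhead. No optimization oracle is needed. Under the standard observability condition, the HMM can therefore be learned in quasi-polynomial time whenever a single emission, or the posterior of a single state, can be learned efficiently by statistical queries with supervision. For example, the emissions may be $k$ Ising models on different unknown graphs.

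The reduction is optimal among statistical query algorithms. With tasks on $m$ tokens, the worst-case overhead is $\exp(\Theta(k^{1/\lfloor m/2\rfloor}\log k))$ for every fixed $m\ge2$, and $k^{\Theta(\log k)}$ for $m=\Theta(\log k)$. Moreover, persistence cannot be weakened to good conditioning: for irreversible chains the overhead can be exponential even when all singular values of the transition matrix are at least $1/5$.
\end{abstract}

\section{Introduction}

In masked prediction, a model is trained to fill in hidden parts of an unlabeled sample. The method is central to modern language and vision systems \citep{bert,mae}, where it often does the work that human annotation used to do. A theory of the method should explain when such a substitution is possible.

Most existing explanations start from the optimal predictor. One line of work shows that it contains good features for downstream tasks \citep{lee21,tosh21,haochen21}. \citet{liu22} proposed to ask instead whether it determines the parameters of a latent-variable model. For full-rank discrete HMMs, they found that two tokens do not suffice and three do. For Gaussian emissions with identity covariance and linearly independent unit means, two suffice. They closed with three questions: how the number of tokens matters, whether some tasks are better than others, and whether more general HMMs can be treated.

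When a token is a high-dimensional object, such as a video frame, identifiability is only part of the problem. The optimal predictor may determine the model and yet be intractable to find. Some difficulty is unavoidable, because the emissions may be hard to learn even if every token comes labeled with its hidden state. This suggests taking supervised learning as the benchmark:
\begin{center}
\emph{If a model is easy to learn with state labels, is it easy to learn by masked prediction?}
\end{center}
We study this question for supervised algorithms in the statistical query (SQ) model \citep{kearns98}, which includes moment methods and gradient methods for convex losses \citep{fgv17}. We assume no parametric form for the emissions. There are three main findings.

\begin{itemize}[leftmargin=*]
\item \textbf{Masked prediction simulates supervision.} If the hidden chain is persistent, then tasks on $O(\log k)$ tokens simulate any SQ algorithm that has labeled examples of a state, with quasi-polynomial overhead (Theorem~\ref{thm:main}). The result is a list containing a correct output for each state. If the emissions are observable, the list can be turned into the transition matrix and nearly unbiased labels for all states (Theorem~\ref{thm:labels}).
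\item \textbf{The number of tokens governs the running time.} For tasks on any fixed number $m\geq2$ of tokens, and for $m=\Theta(\log k)$, we determine the overhead up to a constant in the exponent (Theorem~\ref{thm:tokens}). Three tokens identify the model but can require exponential time. Four tokens lower the exponent to $\sqrt k\log k$, six to $k^{1/3}\log k$, and so on.
\item \textbf{Reversibility matters for computation.} Every well-conditioned reversible chain is persistent. In contrast, there are well-conditioned irreversible chains for which the overhead is exponential, even with a linear number of tokens (Theorem~\ref{thm:irrev}).
\end{itemize}

Section~\ref{sec:setup} fixes definitions and assumptions, and Section~\ref{sec:results} presents the results. The main arguments are in Section~\ref{sec:proofs}, and the supporting ones are in the appendix. Earlier work and open problems are discussed in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

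\section{Setup}\label{sec:setup}

\subsection{Models}

The hidden states $h_1\to h_2\to\cdots$ form a stationary Markov chain on $[k]$, where $k\ge2$. The marginal distribution $\pi$ has positive entries, and the transition matrix is $T_{ij}=\Pr(h_{t+1}=i\mid h_t=j)$. Given the states, the tokens $x_t$ are independent, and $x_t$ has density $p_{h_t}$ with respect to a fixed measure on an arbitrary space $\X$. We write $\bar p=\sum_j\pi_jp_j$ for the marginal density of a token, and $\phi_j=\pi_jp_j/\bar p$ for the posterior of state $j$.

For $u,v\in\R^k$, let $\ip uv_\pi=\sum_j\pi_ju(j)v(j)$, with norm $\|\cdot\|_\pi$. The Euclidean norm is $|\cdot|$. The operator $P=T^\top$ satisfies $(Pu)(j)=\E[u(h_2)\mid h_1=j]$ and is a contraction for $\|\cdot\|_\pi$. A \emph{feature} is a function $f:\X\to[-1,1]$. Its \emph{profile} $\bar f\in[-1,1]^k$ is given by $\bar f(j)=\E_{p_j}f$.

\subsection{Masked prediction tasks and supervised learners}

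An \emph{$m$-token task} consists of positions $t_1<\dots<t_m$ and features $f_1,\dots,f_m$. Round each $f_i(x_{t_i})$ independently to a random sign with that mean. The task is to predict the sign of the last token, which is masked, by a scalar multiple of the product of the other signs. Under the squared loss, the optimal scalar is
\begin{equation}\label{eq:task}
\E\prod_{i=1}^mf_i(x_{t_i})=\ip{\one}{F_1P^{t_2-t_1}F_2\cdots P^{t_m-t_{m-1}}F_m\one}_\pi,\qquad F_i:=\mathrm{diag}(\bar f_i).
\end{equation}
To \emph{solve} the task to accuracy $\xi$ is to find this number within $\xi$. An average over $O(\xi^{-2}\log(1/\delta))$ fresh independent sequences does so with probability $1-\delta$.

Our algorithms choose tasks adaptively and use the data in no other way. Running times include the cost of the samples. We assume exact real arithmetic, Gaussian sampling, and polynomial-time eigendecompositions.

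\begin{definition*}[Statistical query learner]
An \emph{$(R,\tau)$-learner} adaptively submits $[-1,1]$-valued functions and receives a number for each. It halts within $R$ steps whatever the answers, and every function that it submits or outputs can be evaluated in time $R$. A run is \emph{valid on} a distribution $p$ if every query $f$ is answered within $\tau$ of $\E_pf$.
\end{definition*}

Supervision for state $j$ can take two forms. The learner may query the emission $p_j$, or it may query the law $p_j^{\lab}$ of the labeled example $(x_1,\one\{h_1=j\})$. Neither distribution is directly available from unlabeled sequences.

\subsection{Assumptions}

Our first result needs only a condition on the hidden chain. It says that every function of the state is positively correlated with its own value a little later.

\begin{assumption}[Persistence]\label{as:persist}
For a known lag $\ell\ge1$ and a known $\lambda\in(0,1]$, we have $\ip u{P^\ell u}_\pi\ge\lambda\|u\|_\pi^2$ for all $u\in\R^k$.
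\end{assumption}

There are three basic examples.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A \emph{reversible} chain whose eigenvalues have modulus at least $\sqrt\lambda$ satisfies the assumption with $\ell=2$. So for reversible chains, persistence is the quantitative form of the condition $\mathrm{rank}(T)=k$ of \citet{liu22}.
\item A \emph{sticky} chain, with $T_{jj}\ge(1+\lambda)/2$ for all $j$, satisfies it with $\ell=1$, whether or not it is reversible. Indeed, $P=\frac{1+\lambda}2I+\frac{1-\lambda}2P'$ for a contraction $P'$.
\item The case $T=I$ describes \emph{groups} of samples drawn from a common mixture component, and has $\lambda=1$.
\end{itemize}

To recover parameters, we also need the usual quantitative form of linear independence of the emissions \citep[cf.][]{hkz12}.

\begin{assumption}[Observability]\label{as:obs}
For known $w,\gamma\in(0,1]$, we have $\pi_j\ge w$ for all $j$, and $\|\sum_jc_jp_j\|_1\ge\gamma|c|$ for all $c\in\R^k$.
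\end{assumption}

This condition is purely statistical. It says that features distinguishing the states exist, and gives no help in finding them.

\subsection{Stability of tensor rank decompositions}

We use the following algorithmic counterpart of Kruskal's theorem.

\begin{proposition}[{\citealp[Theorem 2.3]{bcmv14}}]\label{prop:tensor}
Let $A,B,C\in\R^{N\times k}$ have rank $k$ and singular values in $[1/K,K]$, and let $W=\sum_{j\in[k]}A_j\otimes B_j\otimes C_j$. Given the entries of $W$ within $1/\poly(N,K,1/\eps)$, a randomized algorithm running in time $\poly(N,K,1/\eps)$ returns, with probability $0.99$, each of the $k$ rank-one terms within $\eps$, in some order.
\end{proposition}

\section{Learning from masked prediction tasks}\label{sec:results}

\subsection{Simulating supervision}

Our main result places no condition on the emissions.

\begin{theorem}[Masked prediction simulates supervised learning]\label{thm:main}
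Suppose Assumption~\ref{as:persist} holds. Let $n\ge1$ and $w,\tau\in(0,1)$, and let $\A$ be any $(R,\tau)$-learner. There is an algorithm that solves only tasks on at most $2n$ tokens, runs in time
\[
\poly(R,\ell)\cdot\Big(\frac k{\tau w\lambda}\Big)^{O(nk^{1/n}+n/\lambda)},
\]
and returns a list of size $(k/\tau w)^{O(nk^{1/n})}$. With probability $0.99$, for every state $j$ with $\pi_j\ge w$, the list contains the output of a valid run of $\A$ on $p_j$. The same holds with $p_j^{\lab}$ in place of $p_j$.
\end{theorem}

For $n=\lceil\log_2k\rceil$, the exponent in the running time is $O(\lambda^{-1}\log k)$. A list is unavoidable in this generality: even when $T=I$, fewer than $2k-1$ tokens need not identify the emissions \citep{vs19}. The size of the list does not depend on the number of queries that $\A$ makes.

The proof rests on two lemmas. The first converts correlations across time into moments of a single hidden state.

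\begin{lemma}[Extrapolating to lag zero]\label{lem:rewind}
Suppose Assumption~\ref{as:persist} holds, and let $\xi\in(0,1)$. For any features $f_1,\dots,f_m$, the number $\sum_j\pi_j\prod_{i}\bar f_i(j)$ can be computed within $\xi$ from $B$ tasks on $m$ tokens, where $B=((2/\lambda)^m/\xi)^{O(1/\lambda)}$. Each task lies in a window of length $\ell B$ and is solved to accuracy $1/B$. The additional time is $\poly(B)$.
\end{lemma}

The second lemma says that a few moments of a distribution with $k$ atoms confine the atoms to a short list.

\begin{lemma}[List decoding from moments]\label{lem:decode}
Let $\theta_1,\dots,\theta_k\in[-1,1]^D$ and $\eta,\delta\in(0,\frac12]$. Suppose all moments of order at most $2n$ of $\sum_j\pi_j\delta_{\theta_j}$ are given within
\[
\xi=\frac w2\Big(\frac{\eta^2}{36D^3}\Big)^n.
\]
In time $(D/\eta)^{O(nk^{1/n})}\log(k/\delta)$, one can compute a list that, with probability $1-\delta$, contains a point within Euclidean distance $\eta$ of every $\theta_j$ with $\pi_j\ge w$.
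\end{lemma}

The phenomenon in Lemma~\ref{lem:decode} was discovered by \citet{dk20}, whose covers have exponent $O(n^2k^{1/n})$. We give a different and short proof that saves a factor of $n$. The saving is needed to match our lower bound at $n\approx\log k$.

\medskip
\noindent\textit{Proof sketch for Theorem~\ref{thm:main}:}
Guessing the answers to $R$ adaptive queries would take time exponential in $R$. However, the profiles of all features lie in $\R^k$. We keep a small dictionary of features, and use pairwise tasks to regress the profile of each new query on the profiles in the dictionary. It then suffices to guess the answers on the dictionary, and Lemma~\ref{lem:decode} supplies a short list of guesses. If a regression fails, the query joins the dictionary and we start again. This can happen only $\tilde O(k)$ times. In this way the supervised learner itself proposes the features to be predicted.
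\medskip

Under observability the list can be removed. The tokens then supply labels for one another.

\begin{theorem}[Recovering parameters and labels]\label{thm:labels}
Suppose Assumptions~\ref{as:persist} and~\ref{as:obs} hold. Let $\eps_1=w^2\gamma^2/(2k)$ and $\eps_0=(w\gamma/4k)^{10}$. Suppose we are given an $(R,\tau)$-learner with one of the following two properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item (Discriminative.) For every $j$, every valid run on $p_j^{\lab}$ outputs one or more functions $g:\X\to[0,1]$, one of which satisfies $\E_{\bar p}|g-\phi_j|\le\eps_1$.
\item (Generative.) For every $j$, every valid run on $p_j$ outputs a function $G\ge0$ such that $\|cG-p_j\|_1\le\eps_0$ for some unknown $c\in[e^{-R},e^R]$.
\end{enumerate}
Then for any $\eps\in(0,1)$, using tasks on $O(\log k)$ tokens and time
\[
\poly(R,\ell,1/\eps)\cdot\Big(\frac k{\tau w\gamma\lambda}\Big)^{O(\lambda^{-1}\log k)},
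\]
one can compute $\hat\pi$, $\hat T$ and a map $z:\X\to\R^k$ with the following guarantee. With probability $0.9$, after a permutation of the states, $\hat\pi$ and $\hat T$ are entrywise within $\eps$ of $\pi$ and $T$, and
\[
\big|\E[z_j(x_2)\mid h_1=i]-\one\{i=j\}\big|\le\eps\qquad\text{for all }i,j\in[k].
\]
The time bound also bounds $\sup_x|z(x)|$ and the cost of evaluating $z$.
\end{theorem}

For any $\psi:\X\times[k]\to[-1,1]$, the guarantee gives
\begin{equation}\label{eq:labels}
\Big|\E\,\psi(x_1,h_1)-\sum_j\E[\psi(x_1,j)z_j(x_2)]\Big|\le k\eps.
\end{equation}
So once $z$ is known, any SQ algorithm for \emph{fully labeled} data can be run from pairwise tasks, with no list. In particular, each emission can be learned as accurately as it could be by such an algorithm with labels.

Property (a) requires no model for the emissions. It holds, for instance, when each state is separated from the others by a halfspace with inverse-polynomial margin. Property (b) holds for Gaussians with polynomially bounded means, covariances and inverse covariances, with no rank condition on the means. It does not require a normalizing constant, so it also covers graphical models. This extends to latent states the example that motivated \citet{liu22}, namely learning an Ising model by predicting each spin from the others \citep{rwl10}.

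\begin{corollary}[HMMs with Ising emissions]\label{cor:ising}
Suppose Assumptions~\ref{as:persist} and~\ref{as:obs} hold, and that $p_j(x)\propto\exp(\sum_{a<b}J^{(j)}_{ab}x_ax_b+\sum_a\theta_a^{(j)}x_a)$ on $\{\pm1\}^d$. Suppose the symmetric matrices $J^{(j)}$ satisfy $\sum_b|J^{(j)}_{ab}|+|\theta^{(j)}_a|\le\beta$ for all $a$ and $j$. Then with probability $0.8$, all entries of $T$, $J^{(j)}$ and $\theta^{(j)}$ can be recovered within $\eps$, up to a permutation of the states, in time $\poly(\ell,1/\eps)\cdot(dke^\beta/w\gamma\lambda)^{O(\lambda^{-1}\log k)}$.
\end{corollary}

The $k$ graphs are unknown and unrelated, and no high-temperature condition is imposed.

\subsection{How many tokens are needed}

Our lower bounds apply to a much wider class of tasks than \eqref{eq:task}.

\begin{definition*}[$m$-token algorithm]
An \emph{$m$-token algorithm of cost $C$} makes at most $C$ adaptive queries. A query consists of any $m$ positions and any function $\Psi:\X^m\to[-1,1]$. It is answered by an arbitrary number within $1/C$ of $\E\,\Psi(x_{t_1},\dots,x_{t_m})$. The algorithm may use randomness and unlimited computation, and outputs at most $C$ distributions. It \emph{succeeds} if one of them is at total variation distance less than $1/8$ from one of the emissions.
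\end{definition*}

This includes gradient training of any predictor on any masked loss over $m$ tokens, provided the gradients are bounded and only their accuracy is guaranteed.

Call a family of $k$-state HMMs \emph{benign} if three conditions hold. Its members share a doubly stochastic $T$ and have uniform $\pi$. They satisfy Assumption~\ref{as:obs} with $\gamma=1/(2\sqrt k)$. Finally, a single $(\poly(k),1/\poly(k))$-learner outputs the exact density of any of their emissions. The \emph{$m$-token complexity} of a family is the least cost of an $m$-token algorithm that succeeds with probability at least $1/2$ on every member.

\begin{theorem}[The trade-off between tokens and time]\label{thm:tokens}
Consider benign families that satisfy Assumption~\ref{as:persist} with $\ell=1$ and $\lambda=1/2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Fix $m\ge2$. Every such family has $m$-token complexity $\exp(O(k^{1/\lfloor m/2\rfloor}\log k))$. For infinitely many $k$, some such family has $m$-token complexity $\exp(\Omega(k^{1/\lfloor m/2\rfloor}\log k))$.
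\item Let $m=\Theta(\log k)$. Every such family has $m$-token complexity $k^{O(\log k)}$. For every large prime $k$, some such family has $m$-token complexity $k^{\Omega(\log k)}$.
\end{enumerate}
The lower bounds hold with $T=\frac12I+\frac1{2k}\one\one^\top$.
\end{theorem}

For identifiability, the chain only needs to have full rank. One might therefore hope to replace persistence by a lower bound on the singular values of $T$. For reversible chains this is the first example after Assumption~\ref{as:persist}. In general it is impossible.

\begin{theorem}[Hardness for well-conditioned irreversible chains]\label{thm:irrev}
For every power of two $k\ge8$, there is a benign family whose transition matrix has singular values $1,\frac15,\dots,\frac15$, and whose $m$-token complexity is at least $2^{k/10}$ for all $m\le k/10$.
\end{theorem}

The hard families in both theorems are discrete HMMs with doubly stochastic transitions and full-rank transition and emission matrices. They are therefore identified by the three-token task of \citet{liu22}. They can also be learned from $\poly(k)$ samples by exhaustive search. The obstruction is thus computational.

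\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:main} and Lemma~\ref{lem:decode} first, then Theorem~\ref{thm:labels}, and then the lower bounds. The remaining lemmas and Corollary~\ref{cor:ising} are proved in the appendix.

\subsection{Proof of Theorem \ref{thm:main}: simulating a supervised learner}

Set $\eta=\tau/4$ and $\eps=\tau\sqrt w/4$. The algorithm keeps a dictionary of features $f_1,\dots,f_D$, which initially contains only $f_1\equiv1$. Let $\theta_j=(\bar f_1(j),\dots,\bar f_D(j))$ be the vector of correct answers on the dictionary for state $j$. We assume for now that all tasks are solved to the required accuracy.

\paragraph{Testing a query.}
For a feature $f$, consider the ridge objective
\[
J(\beta)=\Big\|\bar f-\sum_{i\in[D]}\beta_i\bar f_i\Big\|_\pi^2+\eps^2|\beta|^2 .
\]
Use Lemma~\ref{lem:rewind} with $m=2$ to estimate all inner products among $\bar f,\bar f_1,\dots,\bar f_D$ within $\eps^2/(20(D+1))$. This gives a strongly convex quadratic $\hat J$ with
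\begin{equation}\label{eq:ridge}
|\hat J(\beta)-J(\beta)|\le\frac{\eps^2(1+|\beta|^2)}{20}\le\frac{\eps^2+J(\beta)}{20}\qquad\text{for all }\beta.
\end{equation}
Let $\hat\beta$ minimize $\hat J$. Call $f$ \emph{new} if $\hat J(\hat\beta)>2\eps^2$. By \eqref{eq:ridge}, a new feature has $\min J>\eps^2$, and any other feature has $J(\hat\beta)\le4\eps^2$.

\paragraph{The algorithm.}
Repeat the following pass until it runs to completion.
\begin{enumerate}[itemsep=0pt]
\item Estimate the moments of $\sum_j\pi_j\delta_{\theta_j}$ up to order $2n$ by Lemma~\ref{lem:rewind}. Compute a list $Y\subset\R^D$ by Lemma~\ref{lem:decode}.
\item For each $y\in Y$, run $\A$ and test every query $f$ that it makes. If $f$ is not new, answer $\ip{\hat\beta}y$. If $f$ is new, add it to the dictionary and abandon the pass.
\item Return the outputs of all the runs.
\end{enumerate}

\paragraph{Correctness.}
Consider the last pass and a state $j$ with $\pi_j\ge w$. If the decoding succeeded, some $y\in Y$ has $|y-\theta_j|\le\eta$. Every query $f$ in the run for $y$ has $J(\hat\beta)\le4\eps^2$. So $|\hat\beta|\le2$, and the residual has $\|\cdot\|_\pi$-norm at most $2\eps$. Therefore
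\[
|\bar f(j)-\ip{\hat\beta}y|\le|\bar f(j)-\ip{\hat\beta}{\theta_j}|+|\hat\beta|\,|\theta_j-y|\le\frac{2\eps}{\sqrt w}+2\eta=\tau,
\]
and the run is valid on $p_j$.

\paragraph{The number of passes.}
Define an operator on $(\R^k,\ip\cdot\cdot_\pi)$ by $\Lambda u=\eps^2u+\sum_{i\in[D]}\ip{\bar f_i}u_\pi\bar f_i$. The ridge regression formula gives $\min J=\eps^2\ip{\bar f}{\Lambda^{-1}\bar f}_\pi$. Adding a new feature thus multiplies $\det\Lambda$ by $1+\ip{\bar f}{\Lambda^{-1}\bar f}_\pi>2$. The eigenvalues of $\Lambda$ lie in $[\eps^2,\eps^2+D]$, so $2^{D-1}\le(1+D/\eps^2)^k$. Hence both $D$ and the number of passes are at most some $D_{\max}=O(k\log(k/\eps))$. This holds however the queries are chosen, including in invalid runs.

Take $\delta=1/(200D_{\max})$ in Lemma~\ref{lem:decode}. Then $|Y|\le(k/\tau w)^{O(nk^{1/n})}$, and every call to Lemma~\ref{lem:rewind} has $B\le(k/\tau w\lambda)^{O(n/\lambda)}$. A pass makes $(D+1)^{O(n)}+O(|Y|RD^2)$ such calls. Solve each task on enough fresh samples that all estimates are accurate with probability $1-1/200$. This gives the stated time and success probability.

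\paragraph{Labeled examples.}
A query $\psi$ to $p_j^{\lab}$ has the value
\[
\E_{\bar p}\,\psi(\cdot,0)+2\pi_j\,\E_{p_j}\Big[\frac{\psi(\cdot,1)-\psi(\cdot,0)}2\Big].
\]
The first term is a one-token task, which we solve to accuracy $\tau/4$. The last expectation is a query to $p_j$, which we ask with tolerance $\tau/8$. Finally, we run $\A$ once for each guess of $\pi_j$ on a grid of spacing $\tau/8$ in $[0,1]$. For the best guess, the total error is at most $\tau$. So the second claim reduces to the first. \qed

\subsection{Proof of Lemma \ref{lem:decode}: list decoding from moments}

We describe a random walk that ends near any given heavy atom with the required probability. Its steps come from the following claim.

\begin{claim}\label{clm:direction}
Let $r=\lceil50k^{1/n}\rceil$. There is a randomized procedure that takes a positive semidefinite operator $S$ on $(\R^D)^{\otimes n}$ with $\tr S\le4k$, and returns a unit vector $v\in\R^D$ in time $(2D)^{O(n)}$. For every unit vector $e$ with $S\succeq(ee^\top)^{\otimes n}$, it satisfies $\Pr[\ip ve\ge1/3]\ge\exp(-O(nr))$.
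\end{claim}

\begin{proof}
Set $S_n=S$, and do the following for $s=n,n-1,\dots,1$. Let $A\in\R^{D\times D}$ be the partial trace of $S_s$ over all factors but the first. Let $H$ be the span of the top $\min(r,D)$ eigenvectors of $A$. With probability $1/2$, and always when $s=1$, stop and return a uniformly random unit vector of $H$. Otherwise draw a standard Gaussian vector $g$ in $H^\perp$, and set
\[
S_{s-1}=(g^\top\otimes I)S_s(g\otimes I).
\]

Call level $s$ \emph{good} if, for some $c_s>0$,
\[
S_s\succeq c_s(ee^\top)^{\otimes s}\qquad\text{and}\qquad\tr S_s\le4k(12/r)^{n-s}c_s .
\]
Level $n$ is good. Level $0$ could never be good, because $S_0$ would be a scalar and $4k(12/r)^n<1$. At a good level there are two cases, according to the projection $e_H$ of $e$ on $H$.

\emph{Case 1, $|e_H|^2\ge1/2$.} The unit sphere of $H$ is covered by $3^r$ caps of radius $1$. So a uniform unit vector $v\in H$ has $\ip ve\ge|e_H|/2>1/3$ with probability at least $3^{-r}$. The procedure stops and succeeds with probability at least $3^{-r}/2$.

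\emph{Case 2, $|e_H|^2<1/2$.} Let $e'$ be the unit vector along $e-e_H$. Write $g=\zeta e'+g'$, where $\zeta\sim N(0,1)$, and $g'$ is independent of $\zeta$ and orthogonal to $e$. We have $\E[g'^\top Ag']\le\tr A$. Hence the events $\zeta^2\ge r$ and $g'^\top Ag'\le2\tr A$ hold together with probability $\exp(-O(r))$. The eigenvalues of $A$ on $H^\perp$ are at most $\tr A/r$, and $\ip ge^2\ge\zeta^2/2$. So on these events,
\[
\tr S_{s-1}=g^\top Ag\le\Big(\frac{2\zeta^2}r+4\Big)\tr A\le\frac{12}r\ip ge^2\,\tr S_s .
\]
Then level $s-1$ is good, with $c_{s-1}=c_s\ip ge^2$.

Case 2 cannot occur at a good level $s=1$, since some $g$ would then make level $0$ good. So success requires at most $n$ events, each of conditional probability $\exp(-O(r))$.
\end{proof}

\paragraph{The walk.}
Start from the center $c=0$ and the radius $\rho=\sqrt D$. While $\rho>\eta$, perform the following round.
\begin{enumerate}[itemsep=0pt]
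\item Use the given moments to form a symmetric estimate $\hat M$ of $M=\sum_i\pi_iu_iu_i^\top$, where $u_i=(\theta_i-c)^{\otimes n}$.
\item Let $\Pi$ project on the top $\min(k,D^n)$ eigenvectors of $\hat M$. Draw $v$ by Claim~\ref{clm:direction} from $S=2\Pi+2D^{-n}I$, which has trace at most $2k+2\le4k$.
\item With probability $1/2$, replace $c$ by $c+\rho v/3$. In either case, then replace $\rho$ by $0.99\rho$.
\end{enumerate}

Fix $j$ with $\pi_j\ge w$. The invariant $|\theta_j-c|\le\rho$ holds at the start. We show that a round preserves it with probability $\exp(-O(nr))$. If $|\theta_j-c|\le0.99\rho$, it suffices not to move. So suppose that $|\theta_j-c|>0.99\rho$, and let $e$ be the unit vector along $\theta_j-c$.

The invariant gives $|c|\le2\sqrt D$. Each entry of $\hat M-M$ is therefore at most $\xi(1+2\sqrt D)^{2n}\le\xi(9D)^n$ in absolute value, and $\|\hat M-M\|_{\mathrm{op}}\le\xi':=\xi(9D^2)^n$. Since $M$ has rank at most $k$, Weyl's inequality gives $\Pi^\perp\hat M\Pi^\perp\preceq\xi'I$, where $\Pi^\perp=I-\Pi$. Hence $\Pi^\perp M\Pi^\perp\preceq2\xi'I$, and so $\pi_j|\Pi^\perp u_j|^2\le2\xi'$. As $|u_j|\ge(\eta/2)^n$, the choice of $\xi$ yields
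\[
|\Pi^\perp e^{\otimes n}|^2\le\frac{2\xi'}w\Big(\frac4{\eta^2}\Big)^n=D^{-n}.
\]
Split $e^{\otimes n}$ into $\Pi e^{\otimes n}$ and $\Pi^\perp e^{\otimes n}$, and use $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$. This shows that $(ee^\top)^{\otimes n}\preceq S$. By Claim~\ref{clm:direction}, with probability $\exp(-O(nr))$ the walk moves along a direction with $\ip ve\ge1/3$. In that event,
\[
|\theta_j-c-\rho v/3|^2\le\rho^2\Big(1-\frac{2\cdot0.99}9+\frac19\Big)<(0.99\rho)^2 .
\]

There are $O(\log(D/\eta))$ rounds. So the final center is within $\eta$ of $\theta_j$ with probability $(D/\eta)^{-O(nr)}$. Repeat the walk $(D/\eta)^{O(nr)}\log(k/\delta)$ times, and take a union bound over $j$. \qed

\subsection{Proof of Theorem \ref{thm:labels}: recovering parameters and labels}

Throughout, we apply Theorem~\ref{thm:main} with $n=\lceil\log_2k\rceil$. Functions output by the learner are clipped to their required ranges.

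\paragraph{Case (a).}
Theorem~\ref{thm:main} gives a list of $[0,1]$-valued functions that contains an $\eps_1$-approximation of every $\phi_i$. Collect them in a map $\psi:\X\to[0,1]^N$, together with the constant $1$ as the first coordinate. Let $O\in\R^{N\times k}$ have columns $O_j=\E_{p_j}\psi$.

We claim that $O$ is well conditioned. Put $\Gamma_{ij}=\int p_ip_j/\bar p$. By the Cauchy--Schwarz inequality and Assumption~\ref{as:obs},
\[
c^\top\Gamma c=\int\frac{(\sum_jc_jp_j)^2}{\bar p}\ge\Big\|\sum_jc_jp_j\Big\|_1^2\ge\gamma^2|c|^2 .
\]
So the matrix $(\E_{p_j}\phi_i)_{ij}=\mathrm{diag}(\pi)\Gamma$ has least singular value at least $w\gamma^2$. Since $p_j\le\bar p/w$, there are $k$ rows of $O$ that agree with this matrix entrywise within $\eps_1/w$. They form a matrix with least singular value at least $w\gamma^2-k\eps_1/w>0$, and in particular they are distinct rows. Hence
\[
\sigma_k(O)\ge w\gamma^2-k\eps_1/w=w\gamma^2/2 .
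\]

Assumption~\ref{as:persist} gives $\|Pu\|_\pi\ge\|P^\ell u\|_\pi\ge\lambda\|u\|_\pi$. The same bound holds for the adjoint of $P$, which is the operator of the reversed chain. As $\sqrt w|u|\le\|u\|_\pi\le|u|$, both $T$ and the reversed transition matrix $T'$ have least singular value at least $\lambda\sqrt w$.

Conditioning on $h_2$ gives
\[
W:=\E[\psi(x_1)\otimes\psi(x_2)\otimes\psi(x_3)]=\sum_{j\in[k]}\pi_j(OT')_j\otimes O_j\otimes(OT)_j .
\]
Each entry of $W$ is a three-token task. The three factor matrices satisfy the hypothesis of Proposition~\ref{prop:tensor} with $K=\poly(Nk/w\gamma\lambda)$. So we can recover the rank-one terms to any accuracy $\eps'$ in time $\poly(R,N,K,1/\eps')$.

The vectors $(OT')_j$, $O_j$ and $(OT)_j$ all have first coordinate $1$. Thus $\pi_j$ is an entry of the $j$th term, and $\pi_jO_j$ and $\pi_j(OT)_j$ are fibers of it. This gives estimates $\hat\pi$, $\hat O$ and $\hat U$ of $\pi$, $O$ and $OT$. Set
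\[
\hat T=\hat O^\dagger\hat U,\qquad z(x)=\hat U^\dagger\psi(x).
\]
Then $\E[z(x_2)\mid h_1=i]$ is the $i$th column of $\hat U^\dagger OT$. By the singular value bounds above, a choice $\eps'=\eps/\poly(N,K)$ gives all the claims.

\paragraph{Case (b).}
Apply Theorem~\ref{thm:main}, and multiply every output by every power of $1+\eps_0$ in $[e^{-R-1},e^{R+1}]$. We obtain a list that contains a function within $L^1$ distance $3\eps_0$ of every $p_j$. Its other members are arbitrary, and we cannot check their normalization. The next lemma, proved in Appendix~\ref{app:gen}, handles this.

\begin{lemma}\label{lem:gen}
Suppose $\pi_i\ge w$ for all $i$. Let $G_1,\dots,G_N\ge0$ be evaluable in time $R$, and suppose every $p_i$ is within $L^1$ distance $3\eps_0$ of one of them. Then from this list one can construct a $(\poly(R,N,1/\eps_0),\eps_0)$-learner with property (a).
\end{lemma}

The tolerance of this learner does not depend on $N$, and the time in case (a) is polynomial in the running time of the learner. So case (a) applies within the stated bound. \qed

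\subsection{Proof of Theorem \ref{thm:tokens}: the trade-off between tokens and time}

The upper bounds follow from Theorem~\ref{thm:main} with $n=\lfloor m/2\rfloor$. Its proof uses only the accuracy of the task solutions, so it gives an $m$-token algorithm.

For the lower bounds, we build tokens from a visible part and a locked part. Let $s\in\{0,1\}^b$ be a secret, and let $\chi_s(u)=\prod_iu_i^{s_i}$. Let $q_{s,j}\le2$ be densities with respect to the uniform distribution on a finite set $\mathcal V$. A token is a triple $(o,u,v)\in\mathcal V\times\{\pm1\}^b\times\{\pm1\}^k$. In state $j$, its density with respect to the uniform distribution is
\begin{equation}\label{eq:lock}
p_{s,j}(o,u,v)=q_{s,j}(o)\Big(1+\tfrac12\chi_s(u)v_j\Big).
\end{equation}
Under $p_{s,j}$, the function $\chi_{s'}(u)v_{j'}$ has mean $1/2$ if $(s',j')=(s,j)$, and mean $0$ otherwise. This has three consequences.
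\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We have $\|\sum_jc_jp_{s,j}\|_1\ge\max_j|c_j|/2$, so Assumption~\ref{as:obs} holds with $\gamma=1/(2\sqrt k)$.
\item Distinct emissions are at total variation distance at least $1/4$.
\item A supervised learner can verify a guess of $(s,j)$ with one query.
\end{itemize}
The next lemma, proved in Appendix~\ref{app:lock}, says that the locked part is of no use without the secret.

\begin{lemma}\label{lem:lock}
Fix a hidden chain, and use the emissions \eqref{eq:lock}. Suppose that for any $m$ positions, the joint law of the visible parts is within $L^1$ distance $1/(2C)$ of a law that does not depend on $s$. Then for any $m$-token algorithm of cost $C$, there are a secret and valid answers for which it succeeds with probability at most $5\cdot3^mC^3/2^b$.
\end{lemma}

It remains to design a visible part that reveals $s$ to a supervised learner and hides it from $m$ tokens. Identify the states with an abelian group $G$ of order $k$. Call characters $a_1,\dots,a_r$ of $G$ \emph{$m$-free} if $\prod_ia_i^{\nu_i}$ is nontrivial for every $\nu\in\Z^r$ with $0<\|\nu\|_1\le m$. The following standard constructions are checked in Appendix~\ref{app:free}.

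\begin{claim}\label{clm:free}
Let $m\geq2$ and $n=\lfloor m/2\rfloor$. For every prime $r>n$, some group of order $k=(m+1)r^n$ has $r$ characters that are $m$-free. If $k$ is a large prime and $m=O(\log k)$, then $\Z_k$ has $r=\Omega(\log k)$ characters that are $m$-free.
\end{claim}

Let $K\in[k,2k)$ be a power of two. Take $b=r\log_2K$, and read the secret as an element $(s_1,\dots,s_r)$ of $\Z_K^r$. Put
\[
\zeta_{s,j,i}=\exp(2\pi\sqrt{-1}\,s_i/K)\,a_i(j),\qquad i\in[r].
\]
Let $\theta_{s,j}\in[-1,1]^{2r}$ list the real and imaginary parts of these numbers. The visible part is $o=(\iota,y)\in[2r]\times\{\pm1\}$, with density $q_{s,j}(\iota,y)=1+y\,\theta_{s,j}(\iota)$.

\paragraph{The family is benign.}
With $2r$ queries of tolerance $1/(8rK)$, a supervised learner finds each $\zeta_{s,j,i}$ within $1/(2K)$. Distinct $K$th roots of unity are at least $4/K$ apart, so the correct guess of $j$ determines $s$ by rounding. The learner tries all $k$ guesses and verifies them.

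\paragraph{Any $m$ visible parts hide the secret.}
At each step, the chain $T=\frac12I+\frac1{2k}\one\one^\top$ either keeps its state or redraws it uniformly. Condition on the times of the redraws. The $m$ positions then split into runs with independent uniform states. The density of the visible parts in one run is a linear combination, with coefficients that do not depend on $s$, of the averages
\[
\frac1k\sum_{j\in G}\prod_{i\in[r]}\zeta_{s,j,i}^{\nu_i},\qquad\|\nu\|_1\le m .
\]
Such an average is $1$ if $\nu=0$. Otherwise it is $0$, because the characters are $m$-free. So the law of the visible parts does not depend on $s$.

By Lemma~\ref{lem:lock}, success with probability $1/2$ requires $C^3\ge k^r/(10\cdot3^m)$. The two choices of $r$ in Claim~\ref{clm:free} give (i) and (ii). \qed

\subsection{Proof of Theorem \ref{thm:irrev}: hardness for irreversible chains}

We construct a well-conditioned chain carrying a sign that is almost independent across time. Let $M=k/2$, and let the states be the pairs $(\sigma,c)\in\{\pm1\}\times\F_M$, with $\pi$ uniform. Let $\omega$ generate $\F_M^\times$, and let $e_a(c)=(-1)^{\mathrm{Tr}(ac)}$ for $a\in\F_M$, where $\mathrm{Tr}$ is the trace to $\F_2$. The functions $e_a$ and $\sigma e_a$ form an orthonormal basis for $\ip\cdot\cdot_\pi$.

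The permutation matrix $U$ given by $(Uu)(\sigma,c)=u(\sigma,\omega c)$ sends $e_a$ to $e_{\omega a}$, and $\sigma e_a$ to $\sigma e_{\omega a}$. Define $U'$ by exchanging the images of two basis vectors, so that $U'\sigma=\sigma e_\omega$ and $U'(\sigma e_1)=\sigma$. Then $U'$ is orthogonal and fixes $\one$. Moreover,
\[
(U'-U)u=\ip{\sigma-\sigma e_1}u_\pi\,(\sigma e_\omega-\sigma),
\]
so all entries of $U'$ are at least $-4/k$. Hence
\[
P=\frac15U'+\frac4{5k}\one\one^\top
\]
is doubly stochastic, with singular values $1,\frac15,\dots,\frac15$.

Let $\sigma_t$ be the sign of $h_t$. We claim that for every nonempty finite set $S$ of times,
\begin{equation}\label{eq:white}
\Big|\E\prod_{t\in S}\sigma_t\Big|\le5^{-(M-1)} .
\end{equation}
As in \eqref{eq:task}, this expectation is the mean of a function obtained from $\sigma$ by alternately applying a positive power of $P$ and multiplying by $\sigma$. After $a$ applications of $P$, where $1\le a\le M-1$, the function is $5^{-a}e_{\omega^a}$ or $5^{-a}\sigma e_{\omega^a}$. This follows by induction, because $\omega^a\ne1$ for $1\le a\le M-2$. These functions have mean zero, and so does $\sigma$. If $P$ is applied more than $M-1$ times, the remaining operations do not increase the supremum norm. This proves \eqref{eq:white}.

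Now use \eqref{eq:lock} with $b=k$. The visible part is $(\iota,y)\in[k]\times\{\pm1\}$, with density $1+y\sigma(-1)^{s_\iota}$ in state $(\sigma,c)$. With $k$ queries of tolerance $1/(4k)$, a supervised learner finds $s$ up to complementation. It then verifies the $2k$ candidates for the secret and the state. So the family is benign.

Expand the joint density of $m\le k/10$ visible parts. By \eqref{eq:white}, it differs from $1$ by at most $2^m5^{1-k/2}$. This is at most $1/(2C)$ for $C=2^{k/10}$. Lemma~\ref{lem:lock} bounds the success probability by $5\cdot3^{k/10}\,2^{-7k/10}$, which is less than $1/2$ for $k\ge8$. \qed

\section{Related works}\label{sec:related}

\paragraph{Self-supervised learning}
Our starting point is the identifiability view of \citet{liu22}. Later work studied the statistical efficiency of masked losses \citep{li24} and the effect of mask schedules on recovering a distribution \citep{cai26}. These results, like the analyses of downstream performance cited in the introduction, concern minimizers or near-minimizers of a loss. Training dynamics have been analyzed for specific data models \citep[e.g.,][]{wen21}.

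The closest conceptual ancestor of Theorem~\ref{thm:main} is co-training. With two classes and two conditionally independent views, \citet{bm98} showed that a noise-tolerant supervised learner can be run on unlabeled data, given an initial weak predictor. \citet{bb10} removed the weak predictor for halfspaces. Our results treat $k$ classes and need no initial predictor. Theorem~\ref{thm:tokens} shows that two views then cost exponential time in general. In a related direction, \citet{gmr24} separate reinforcement learning from supervised learning under cryptographic assumptions.

\paragraph{Latent variable models and tensor methods}
Spectral algorithms learn HMMs efficiently when they are given features with a well-conditioned matrix of conditional means \citep{mr05,hkz12,ahk12}. Kernel versions need a similar condition on the kernel embedding \citep{song14}. The last step of Theorem~\ref{thm:labels} is this classical algorithm. The new part is finding the features.

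Grouped samples have been studied for identifiability and for discrete components \citep{rss14,vs19}, and for particular families such as linear regressions \citep{kong20}. With independent tokens, the complexity depends on the family. Gaussian location mixtures can be learned efficiently \citep{dk20,do26}, whereas mixtures of $k$ general Gaussians in $\R^d$ obey a $d^{\Omega(k)}$ SQ lower bound \citep{dks17}. We know of no earlier reduction with subexponential overhead in $k$ that applies to every SQ-learnable family and uses only short groups or windows.

\paragraph{Sources of the techniques}
Extracting a small cover from a low-rank moment matrix is the idea of \citet{dk20}. The random contractions in Claim~\ref{clm:direction} are in the spirit of the reweightings of \citet{bks17}. The determinant argument is the elliptical potential from linear bandits \citep{aps11}, and restarting whenever a core set grows has been used in planning \citep{yin22}. Lemma~\ref{lem:gen} adapts the Sparsitron of \citet{km17}. Lemma~\ref{lem:lock} is the SQ argument for parities \citep{kearns98,bfjkmr94}, in a model close to that of \citet{fg17}. The first construction in Claim~\ref{clm:free} is a generalized Sidon set, in the tradition of \citet{bc62}.

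\section{Conclusion}\label{sec:conclusion}

For persistent hidden chains, masked prediction can stand in for state labels in any statistical query algorithm. The price is quasi-polynomial with logarithmically many tokens, and it grows at an exactly determined rate as tokens are removed. Tasks that are equally good for identifiability can thus be very different computationally.

Several questions remain. Our running time is quasi-polynomial only when $1/\lambda$ is polylogarithmic. Can $1/\lambda$ be removed from the exponent for reversible chains? Our lower bounds use specially designed emissions and apply to statistical query algorithms. Do natural families, such as Ising models, admit polynomial time? Finally, our algorithm changes its prediction targets as it learns. Can gradient training with learned targets achieve the same guarantee?

\appendix

\section{Missing proofs for the upper bounds}

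\subsection{Proof of Lemma \ref{lem:rewind}}

Let $Q=P^\ell$ and $A=I-\lambda Q$. Since $Q$ is a contraction, Assumption~\ref{as:persist} gives
\[
\|Au\|_\pi^2=\|u\|_\pi^2-2\lambda\ip u{Qu}_\pi+\lambda^2\|Qu\|_\pi^2\le(1-\lambda^2)\|u\|_\pi^2 .
\]
So $A$ has operator norm at most $a:=1-\lambda^2/2$, and $I=\sum_{l\ge0}\lambda QA^l$. Insert this identity between consecutive factors of $F_1\cdots F_m$:
\[
\sum_j\pi_j\prod_i\bar f_i(j)=\sum_{l_1,\dots,l_{m-1}\ge0}\ip{\one}{F_1(\lambda QA^{l_1})F_2\cdots(\lambda QA^{l_{m-1}})F_m\one}_\pi .
\]
Each $F_i$ is a contraction. So the term indexed by $l$ has absolute value at most $\lambda^{m-1}a^{\|l\|_1}$. Since $1-\sqrt a\ge\lambda^2/4$, the terms with $\|l\|_1>L$ contribute at most
\[
a^{L/2}\Big(\frac\lambda{1-\sqrt a}\Big)^{m-1}\le e^{-\lambda^2L/4}(4/\lambda)^m .
\]
This is at most $\xi/2$ for $L=\lceil4\lambda^{-2}\ln(2(4/\lambda)^m/\xi)\rceil$.

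Expand the remaining terms in powers of $Q$. Every gap contains at least one factor $Q$. By \eqref{eq:task}, we obtain a known linear combination of $m$-token tasks, in a window of length $\ell(L+m)$. The number of tasks is at most $\binom{L+m}m\le\lambda^{-m}(1+\lambda)^{L+m}$. The absolute values of the coefficients sum to at most $\binom{L+m}m(1+\lambda)^L$. Since $(1+\lambda)^L\le e^{\lambda L}$, both quantities are $((2/\lambda)^m/\xi)^{O(1/\lambda)}$. It suffices to solve each task to accuracy $\xi/2$ divided by the second quantity. \qed

\subsection{Proof of Lemma \ref{lem:gen}}\label{app:gen}

Let $\kappa=\eps_1^2/32$ and $K=1/(w\kappa)$. The definitions of $\eps_0$ and $\eps_1$ give $\eps_0\le w^2\kappa^2/15$, that is, $15\eps_0K/w\le\kappa$.

\paragraph{The learner.}
The learner does the following for each $b\in[N]$. Let $r_0=0$, and let $r_a=\min(G_a/G_b,K)$ for $a\in[N]$, with $r_a=K$ where $G_b=0$. For a probability vector $q$ on $\{0,\dots,N\}$, define
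\[
g_q=\frac1{1+\ip qr/w},\qquad L(q)=\frac1K\E\big[(Y-g_q(x))\,g_q(x)\,r(x)\big]\in[-1,1]^{N+1},
\]
where $(x,Y)\sim p_j^{\lab}$. Each coordinate of $L(q)$ is a query. Run the Hedge algorithm \citep{fs97}, using as the loss vector at each iterate $q$ the answers for $L(q)$, clipped to $[-1,1]$. Output $g_q$ for every iterate.

After $O(\eps_0^{-2}\log(N+1))$ rounds, the average regret of Hedge is at most $\eps_0$. The answers have error at most $\eps_0$. So for any probability vector $q^*$, some iterate $q$ satisfies
\begin{equation}\label{eq:hedge}
\ip{L(q)}{q-q^*}\le3\eps_0 .
\end{equation}

\paragraph{The comparator.}
Choose indices $a(i)$ with $\|G_{a(i)}-p_i\|_1\le3\eps_0$, and consider $b=a(j)$. Let $\bar G=\sum_i\pi_iG_{a(i)}$ and $\tilde\phi=\pi_jG_b/\bar G$, with $\tilde\phi=0$ where $G_b=0$. Then
\begin{equation}\label{eq:phitilde}
\E_{\bar p}|\tilde\phi-\phi_j|\le\int\tilde\phi\,|\bar p-\bar G|+\pi_j\|G_b-p_j\|_1\le6\eps_0 .
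\end{equation}
Let $q^*$ put mass $w\pi_i/\pi_j$ on $a(i)$ for each $i\ne j$, and the remaining mass on $0$. Write $g^*=g_{q^*}$. At points where none of the ratios $r_{a(i)}$, $i\ne j$, is clipped, we have $g^*=\tilde\phi$. At all other points, $0\le\tilde\phi\le g^*\le1/(wK)=\kappa$.

We claim that, for any value $g\in[0,1]$,
\begin{equation}\label{eq:pointwise}
(\tilde\phi-g)\Big(1-\frac g{g^*}\Big)=\frac{(g-\tilde\phi)(g-g^*)}{g^*}\ge(g-\tilde\phi)^2-2\kappa .
\end{equation}
If the numerator is nonnegative, the fraction is at least the numerator, which is at least $(g-\tilde\phi)^2-\kappa$. Otherwise $\tilde\phi<g<g^*\le\kappa$. Then the fraction is at least $-\kappa$, and $(g-\tilde\phi)^2\le\kappa$. This proves \eqref{eq:pointwise}.

\paragraph{Conclusion.}
Let $g=g_q$ for the iterate in \eqref{eq:hedge}. We have $\E[Y\mid x]=\phi_j(x)$ and $\ip{q-q^*}r=w(1/g-1/g^*)$. So \eqref{eq:hedge} reads
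\[
\E_{\bar p}\Big[(\phi_j-g)\Big(1-\frac g{g^*}\Big)\Big]\le\frac{3\eps_0K}w .
\]
Also $|1-g/g^*|\le2K/w$. Combining this with \eqref{eq:phitilde} and \eqref{eq:pointwise} gives
\[
\E_{\bar p}(g-\tilde\phi)^2\le2\kappa+\frac{15\eps_0K}w\le3\kappa .
\]
Hence $\E_{\bar p}|g-\phi_j|\le\sqrt{3\kappa}+6\eps_0\le\eps_1$. \qed

\subsection{Proof of Corollary \ref{cor:ising}}

We check that node-wise logistic regression is an SQ learner for a single Ising model. Fix a site $a$, and let $y=(x_{-a},1)\in\{\pm1\}^d$. Let $v^*$ collect the couplings and the field at $a$, so that $\E[x_a\mid x_{-a}]=\tanh\ip{v^*}y$. The convex function
\[
\mathcal L(v)=\E\big[\log\cosh\ip vy-x_a\ip vy\big]
\]
is minimized at $v^*$. Its gradient $\E[(\tanh\ip vy-x_a)y]$ can be estimated with $d$ queries.

On the ball $\|v\|_1\le\beta$, the Hessian of $\mathcal L$ lies between $e^{-2\beta}\E[yy^\top]$ and $dI$. Let $u\in\R^d$ and $\rho^2=\E\ip uy^2$. Every spin has conditional variance at least $e^{-2\beta}$ given the others. So every spin coordinate of $u$ has absolute value at most $e^\beta\rho$. By the triangle inequality, the last coordinate has absolute value at most $de^\beta\rho$. Thus $\E[yy^\top]\succeq e^{-2\beta}I/(2d^2)$, and $\mathcal L$ is $e^{-4\beta}/(2d^2)$-strongly convex on the ball.

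A projected gradient step of size $1/d$ therefore contracts the distance to $v^*$ by a factor $1-e^{-4\beta}/(2d^3)$, up to the error in the gradient. So all parameters can be found within any $\alpha>0$, with time and inverse tolerance $\poly(de^\beta/\alpha)$. For $\alpha=\eps_0/(4d^2)$, the estimated unnormalized density is within a factor $e^{\pm\eps_0/4}$ of the true one everywhere. The log-partition function is at most $d(\beta+1)$ in absolute value. Hence property (b) holds.

Apply Theorem~\ref{thm:labels} with accuracy $1/\poly(dke^\beta/w\eps)$. Then run the same learner with $\alpha=\eps$ on each $p_j$, answering its queries through \eqref{eq:labels} and $\hat\pi_j$. \qed

\section{Missing proofs for the lower bounds}

\subsection{Proof of Lemma \ref{lem:lock}}\label{app:lock}

Fix $m$ positions. All densities and inner products below refer to the uniform distribution on $m$ tokens. Let $D_s$ be the joint density of the tokens, and write $D_s=V_s+L_s$, where $V_s$ is the joint density of the visible parts. The function $V_s$ is the orthogonal projection of $D_s$ on functions of the visible parts. Since $0\le D_s\le3^m$ and $D_s$ has mean $1$,
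\[
\|L_s\|_2^2\le\|D_s\|_2^2\le3^m .
\]

Expand $L_s$ in the characters of the locked parts. By \eqref{eq:lock}, every character that occurs has a token whose $v$-part is nontrivial. The $u$-part of every such token is $\chi_s$. So the functions $L_s$ are pairwise orthogonal. By Bessel's inequality, a query $\Psi$ has $|\ip\Psi{L_s}|>1/(2C)$ for at most $4\cdot3^mC^2$ secrets.

Let $V$ be the density in the hypothesis, which does not depend on $s$. For all the other secrets, $\ip\Psi V$ is a valid answer to $\Psi$. Let the oracle give this answer whenever it is valid, and the exact answer otherwise.

Fix the random bits of the algorithm, and consider the run in which every query $\Psi$ receives the answer $\ip\Psi V$. This is the actual run for all but $4\cdot3^mC^3$ secrets. Emissions with different secrets are at total variation distance at least $1/4$. So each of the $C$ outputs of this run is successful for at most one secret. For a uniformly random secret, the success probability is therefore at most $(4\cdot3^mC^3+C)/2^b\le5\cdot3^mC^3/2^b$. Averaging over the random bits gives the lemma. \qed

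\subsection{Proof of Claim \ref{clm:free}}\label{app:free}

A finite abelian group is isomorphic to its group of characters. So it suffices to find elements $a_1,\dots,a_r\in G$ such that $\sum_i\nu_ia_i\ne0$ whenever $0<\|\nu\|_1\le m$.

For the first part, take $G=\F_r^n\times\Z_{m+1}$, and let $a_x=(x,x^2,\dots,x^n;1)$ for $x\in\F_r$. Suppose that $\sum_x\nu_xa_x=0$ and $\|\nu\|_1\le m$. The last coordinate forces $\sum_x\nu_x=0$. So the positive and negative parts of $\nu$ are disjoint multisets of the same size, which is at most $n$. Their first $n$ power sums agree in $\F_r$. Since $r>n$, Newton's identities show that the multisets are equal. Hence both are empty.

For the second part, draw $a_1,\dots,a_r$ independently and uniformly from $\Z_k$. As $m<k$ and $k$ is prime, each $\nu$ with $0<\|\nu\|_1\le m$ satisfies $\sum_i\nu_ia_i=0$ with probability $1/k$. The number of such $\nu$ is at most
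\[
2^r\binom{r+m}r\le\big(2e(1+m/r)\big)^r .
\]
Suppose $m\le A\ln k$, and take $r=\lfloor c\ln k\rfloor$ for a small enough constant $c=c(A)>0$. Then this number is less than $k$ for large $k$, and a union bound finishes the proof. \qed

\end{document}
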